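# The Value of Reward Lookahead Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning (RL), an agent that sees rewards $L$ steps ahead can earn much more than one that only knows their distribution. Merlis, Baudry and Perchet (2024) gave an exact formula for the worst-case ratio between the two values in a given environment. With $A$ actions and horizon $H$, this ratio ranges from $1/A$ in contextual bandits down to order $1/(HA^L)$ in delayed trees. For full lookahead, the formula is a linear program. We prove that for every fixed $L$, it is NP-hard even to tell the two ends of this range apart, up to constant factors. Hence, no efficient algorithm that reads the environment can guarantee a substantially better estimate than the worst-case bounds. In terms of the number of states $S$, we rule out approximation within $S^{c/\log\log S}$ under the Exponential Time Hypothesis. Both results hold already for one-step lookahead and two actions.

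## 1 Introduction

Many sequential decision problems offer a preview of future rewards. Previews cost money to obtain and effort to exploit, so one would like to know their worth in advance. For example, consider a delivery company with an accurate model of its road network. It is offered a feed that announces orders a few minutes early. Demand changes from season to season, so the company asks how much the feed could help *on this network*, over all demand patterns.

Merlis et al. (2024) formalized this question through the competitive ratio $CR^L(P)$ between a standard agent and an $L$-step lookahead agent, for fixed dynamics $P$ and worst-case rewards. They characterized the ratio exactly and suggested using such ratios to decide which agent to deploy. For full lookahead, $CR^H(P)$ is the inverse of a coverability coefficient and is computable in polynomial time. For shorter lookahead, their formula has an additional minimization over policies.

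We show that this minimization cannot be removed or usefully approximated. Our contributions are as follows. **(i)** We construct *selectors*: environments that give an agent an exact choice among exponentially many outcomes, while lookahead increases its value by a factor of only $O(A)$. **(ii)** We prove that it is NP-hard to distinguish $CR^L(P)=\Omega(1/A)$ from $CR^L(P)=O(L/(HA^L))$. For fixed $L$, these are the best and worst possible orders. **(iii)** We obtain almost-polynomial inapproximability in the number of states. **(iv)** We deduce the same almost-polynomial hardness for the amount of action noise that an environment tolerates.

**Related Work.** The closest work is Merlis et al. (2024), whose value formula and delayed trees we use. Coverability was introduced by Xie et al. (2023) and related to flow problems by Al-Marjani et al. (2023). Planning and learning with lookahead were studied by Merlis (2024, 2026).

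Pla et al. (2026a) proved that exact planning with two-step *transition* lookahead is NP-hard, and Pla et al. (2026b) gave a randomized approximation scheme for every fixed depth. Our hardness has a different source. For given expected rewards, the ratio we study is computable by dynamic programming, and the difficulty lies in finding the worst expectations. We know of no earlier hardness result for $CR^L(P)$.

Comparing two values over all rewards is a containment problem between polytopes. Such problems can be coNP-complete (Freund and Orlin, 1985); see Fijalkow et al. (2020) for related questions on pairs of MDPs. Here, both polytopes come from the *same* environment, and rewards may be placed on every auxiliary state of a reduction. Selectors overcome this obstacle. They borrow recursive redundancy from von Neumann (1956) and Forney (1966), and use a decoder that is stable in the sense of differential privacy (cf. Dwork and Lei, 2009).

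## 2 Preliminaries

An environment $P$ is a tabular MDP without rewards. It has $S$ states, $A\ge2$ actions, horizon $H$ and an initial distribution. It is given by explicit rational transition tables for all steps. Logarithms are in base two.

All environments we construct are *layered*: each state occurs at only one timestep. We therefore omit time indices, and our results also apply to stationary dynamics and rewards.

### 2.1 The Competitive Ratio

Rewards are non-negative, independent across timesteps and independent of the transitions. Before acting at step $h$, an $L$-lookahead agent sees all reward realizations of steps $h,\dots,h+L-1$. For expected rewards $r$, let $V^{0,*}(r)$ be the optimal value without lookahead. Let $W^L(r)$ be the supremum of the optimal lookahead value over reward distributions with mean $r$. Then

$$CR^L(P)=\inf_{r\ge0}\frac{V^{0,*}(r)}{W^L(r)},$$

where division by zero gives $+\infty$.

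Let $d^\pi(s)$ be the probability that a Markovian policy $\pi$ visits $s$. For a state $s$ at step $h$, consider the *switching policy*, which follows $\pi$ before step $\max\{h-L+1,1\}$ and then maximizes the probability of reaching $s$. Denote its probability of reaching $s$ by $\alpha^\pi(s)\ge d^\pi(s)$. Write $\bar r(s)=\sum_a r(s,a)$. Proposition 1 of Merlis et al. (2024) states that

$$W^L(r)=\max_{\pi}\sum_s\alpha^\pi(s)\,\bar r(s).\tag{1}$$

For fixed $\pi$, the *contribution* of a set of states is its part of this sum. We also have

$$\frac1{(H-L+1)A^L}\le CR^L(P)\le\frac1A.\tag{2}$$

The lower bound is from their Theorem 2. The upper bound follows by placing unit rewards on the first step only.

An algorithm *approximates within a factor $\rho$* if it outputs an interval $[x,\rho x]$ containing the true value. By (2), the factor $HA^{L-1}$ is achievable without reading the dynamics.

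### 2.2 Control Graphs

A *control graph* is a layered directed graph with one root. The nodes in its last layer are *exits*. Every other node is either a *decision node*, with two outgoing edges, or a *chance node*, with a distribution over its successors. We equalize path lengths, when needed, using chance nodes with one successor.

A *potential* is a non-negative function $V$ on the nodes such that $V(x)\ge V(y)$ for both successors $y$ of a decision node $x$, and $V(x)\ge\mathbb E[V(y)\mid x]$ at a chance node. It is a supermartingale under every policy. Define

$$\Delta(x)=V(x)-\min_{y:\,x\to y}V(y),\qquad D^\pi(V)=\sum_{x\text{ decision}}d^\pi(x)\Delta(x).$$

Thus, $D^\pi(V)$ is the expected total value at stake in the decisions met by $\pi$.

The *stretch* of a control graph subdivides every edge by $L-1$ new states. At a decision node, action 1 follows the first edge and the other actions follow the second. All other transitions are action-independent.

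The *block* of a decision node consists of that node and the new states on its two outgoing edges. A state is *passive* if it, and every state from which it is reachable within $L-1$ steps, has action-independent transitions. Every state of a stretch is passive or lies in a block.

**Lemma 1** (see Appendix D for the proof). *Suppose an environment starts with the stretch of a control graph. Fix $r\ge0$ and $\pi$, and let $V$ be the optimal no-lookahead value function. Then $V$ is a potential on the graph, and the passive states and blocks together contribute at most $A\big(V^{0,*}(r)+2D^\pi(V)\big)$.*

## 3 Control with Small Lookahead Gain

Our reductions must let the agent choose among many options. A binary tree is unsuitable, since each of its decisions can put the entire value at stake. We replace it with the following object.

**Definition 1.** A control graph with root $o$ is a *$(g,\tau)$-selector* if each exit can be reached with probability one and, for every potential $V$ and policy $\pi$,

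$$D^\pi(V)\le g\big(V(o)-\mathbb E^\pi V(Y)\big)+\tau\Big(V(o)-\min_{y\text{ exit}}V(y)\Big),\tag{3}$$

where $Y$ is the exit reached.

In particular, $D^\pi(V)\le(g+\tau)V(o)$. When selectors are used in sequence, the first term of (3) telescopes, so only $\tau$ accumulates.

**Proposition 1** (see Appendix A for the proof).

*Many exits: For every $Q\ge2$, there is a $(2^{13},2^{11})$-selector with $Q$ exits and depth $O(\log Q)$.*

*Repeated use: For every $H\ge4$, there is an $(86,1/H)$-selector with two exits and depth $2^{O((\log\log H)^2)}$. It can be constructed in time $\mathrm{poly}(H)$.*

*Proof sketch.* The agent spells a codeword using smaller selectors. A randomized decoder returns either the nearest codeword or a uniform one, with probabilities that change gradually with the distance to the code. One extra wrong symbol then at most doubles the agent's loss, up to a tiny error. Hence, much is at stake only for an agent that is already losing value. We iterate this construction. ∎

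## 4 Hardness for Fixed Horizons

**Theorem 1** (see Appendix B for the proof). *There are absolute constants $C,C'$ such that the following holds. Fix integers $A\ge2$, $1\le b\le L$ and $H\ge C'L\big(1+(L-1)\log A\big)$. Given an environment with $A$ actions and horizon $H$, it is NP-hard to distinguish between:*

*Bandit-like environments:* $\quad CR^L(P)\ge\dfrac{1}{2^{15}\,bA}$.

*Tree-like environments:* $\quad CR^L(P)\le\dfrac{CL}{bHA^L}$.

*Proof sketch.* We reduce from Label Cover and create a delayed tree for each labeled right vertex. Two routes lead to the trees. The first plays the Label Cover game and enters a tree at its root. The second picks among sampled vertices and enters a tree at a random state, with weights that grow geometrically with depth.

If a perfect labeling exists, we reward its trees, and the first route realizes their full lookahead gain. If the Label Cover value is tiny, the second route dominates the first for every reward. Its entry weights leave little to gain from navigating inside a tree, and selectors bound the gain from choosing one. ∎

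The choice $b=1$ matches the upper end of (2), and $b=L$ matches the lower end, up to absolute constants. In either case, approximation within $\Omega(HA^{L-1}/L)$ is NP-hard. The trivial approximation is therefore optimal up to a factor of $O(L)$, uniformly in $A$ and $H$.

The theorem also limits structural results, such as bounds based on ergodicity or coverability. The reduction maps *negative* instances to bandit-like environments. So, unless NP = coNP, no system of short, efficiently checkable certificates can prove for every bandit-like environment that it is not tree-like.

## 5 Hardness for Long Horizons

In Theorem 1, the state space is very large compared with the horizon. The next result shows that nearly the whole gap survives when the horizon is almost polynomial in $S$. Its proof does not use the PCP theorem.

**Theorem 2** (see Appendix C for the proof). *Fix $A\ge2$, $L\ge1$ and $\epsilon\in(0,1)$. Given a 3-CNF formula with a sufficiently large number $n$ of variables, and $H\ge n^{2/\epsilon}$, one can construct in time $H^{O(\log n)}$ an environment of horizon $H$ such that:*

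*Unsatisfiable formulas:* $\quad CR^L(P)\ge1/(177A)$.

*Satisfiable formulas:* $\quad CR^L(P)\le H^{-1+\epsilon}$.

*Consequently, $CR^L(P)$ cannot be approximated in polynomial time within $2^{(\log S)^{1-\epsilon}}$, unless NP has quasi-polynomial-time algorithms. Under the Exponential Time Hypothesis, it cannot be approximated in polynomial time within $S^{c/\log\log S}$, for some $c>0$.*

*Proof sketch.* In each of many rounds, the agent reports the value of a random variable. It may report freely, or first commit to falsifying a clause. For an unsatisfiable formula, the commitment is harmless under every reward, because every assignment falsifies some clause. For a satisfiable formula, it risks contradicting a satisfying assignment. An algebraic fingerprint remembers such a contradiction using few states, so each round offers a nearly irreversible exit, as in a chain. ∎

The construction also applies to a question without lookahead. Let $V_\eta(r)$ be the optimal no-lookahead value when each action is independently replaced by a uniform one with probability $\eta$, as in $\eta$-greedy exploration. The *noise tolerance* of $P$ is

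$$\eta^*(P)=\sup\{\eta\in[0,1]:\ V_\eta(r)\ge V^{0,*}(r)/2\text{ for all }r\ge0\}.$$

**Corollary 1.** *In Theorem 2, $\eta^*(P)\ge1/354$ for unsatisfiable formulas and $\eta^*(P)\le H^{-1+\epsilon}$ for satisfiable ones. Both inapproximability statements therefore hold for $\eta^*(P)$.*

## 6 Conclusions and Future Work

The worst-case value of full lookahead is computable by linear programming. For any fixed lookahead, we showed that even the extreme cases cannot be efficiently separated.

Several questions remain. Theorem 1 leaves a factor of $L$, and for $L\ge2$ it does not cover horizons below order $L^2\log A$. Theorem 2 falls short of a polynomial factor in $S$ and uses assumptions stronger than P ≠ NP. Finally, both reductions need stochastic transitions, so they do not address deterministic environments.

## References

- A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Active coverage for PAC reinforcement learning. COLT, 2023.
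- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. JACM, 1998.
- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
- N. Fijalkow, S. Kiefer, M. Shirmohammadi. Trace refinement in labelled Markov decision processes. LMCS, 2020.
- G. D. Forney. *Concatenated Codes*. MIT Press, 1966.
- R. Freund, J. Orlin. On the complexity of four polyhedral set containment problems. Mathematical Programming, 1985.
- S. Goldwasser, Y. Kalai, G. Rothblum. Delegating computation: interactive proofs for muggles. STOC, 2008.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. JACM, 1992.
- N. Merlis. Reinforcement learning with lookahead information. arXiv:2406.02258, 2024.
- N. Merlis. Reinforcement learning with multi-step lookahead information via adaptive batching. arXiv:2601.10418, 2026.
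- N. Merlis, D. Baudry, V. Perchet. The value of reward lookahead in reinforcement learning. NeurIPS, 2024. arXiv:2403.11637.
- C. Pla, H. Richard, M. Abeille, N. Merlis, V. Perchet. On the hardness of reinforcement learning with transition look-ahead. AISTATS, 2026a.
- C. Pla, H. Richard, M. Abeille, V. Perchet. Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807, 2026b.
- R. Raz. A parallel repetition theorem. SIAM Journal on Computing, 1998.
- E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. Annals of Probability, 1984.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

## A Proofs for Selectors

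Let $G$ be a selector with exit set $\Sigma$. Define $G^n$ by attaching a copy of $G$ to every word $x$ over $\Sigma$ of length less than $n$, with exits $xa$ for $a\in\Sigma$. Its root is the empty word $o$, and its exit set is $\Sigma^n$.

**Lemma 2.** *Let $G$ be a $(g,\tau)$-selector of depth $\ell$.*

*(a) $G^n$ is a $(g,n\tau)$-selector of depth $n\ell$.*

*(b) If $\mathcal C\subseteq\Sigma^n$ has minimum Hamming distance at least $4m$, for an integer $m\ge1$, there is a $(g+2n\tau,\ n\tau2^{-m})$-selector with exit set $\mathcal C$ and depth $n\ell+1$.*

*Proof.* **Part (a).** Every word is reachable with probability one from each of its prefixes. Hence, extending a word cannot increase a potential $V$. Let $X$ be the word produced by $\pi$. Applying (3) to each copy of $G$ and telescoping,

$$D^\pi(V)\le g\big(V(o)-\mathbb EV(X)\big)+\tau\,\mathbb E\sum_{i=1}^n\Big(V(X_{<i})-\min_aV(X_{<i}a)\Big).$$

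Let $X'$ be $X$ with its $i$-th symbol replaced by the minimizing $a$. The $i$-th summand is at most $V(o)-V(X')$. Writing $x'\sim x$ for Hamming distance at most one, we get

$$D^\pi(V)\le g\big(V(o)-\mathbb EV(X)\big)+n\tau\,\mathbb E\max_{x'\sim X}\big(V(o)-V(x')\big).\tag{4}$$

This proves (a).

**Part (b).** Put $\beta=1/(2^{m+1}-2)\le2^{-m}$ and define

$$\theta(e)=\begin{cases}\beta(2^e-1)&0\le e\le m,\\ 1-\theta(2m-e)&m<e\le2m,\\ 1&e>2m.\end{cases}$$

We have $\theta(m)=1/2$ and $\theta(e+1)-\theta(e)=\theta(e)+\beta$ for $e<m$. By monotonicity and symmetry,

$$|\theta(e')-\theta(e)|\le\min\{\theta(e),1-\theta(e)\}+\beta\qquad\text{whenever }|e-e'|\le1.\tag{5}$$

Let $e(x)$ be the distance from $x$ to $\mathcal C$. Make each $x\in\Sigma^n$ a chance node. It moves to a uniform codeword with probability $\theta(e(x))$, and to the nearest codeword otherwise. The latter is unique whenever $\theta(e(x))<1$. Since $\theta(0)=0$, every codeword can be reached with probability one.

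Fix a potential. For an exit $c$, let $\phi(c)=V(o)-V(c)\ge0$. Let $\bar\phi$ and $\phi_{\max}$ be the average and maximum of $\phi$. Define $\Phi(x)=\mathbb E[\phi(Y)\mid X=x]$, so that $V(o)-V(x)\le\Phi(x)$.

Consider $x'\sim x$, and write $\theta=\theta(e(x))$ and $\theta'=\theta(e(x'))$. If both are below one, the two nearest codewords are within distance $4m-1$ and hence coincide. In all cases, there is a single codeword $c$ with

$$\Phi(x)=(1-\theta)\phi(c)+\theta\bar\phi,\qquad\Phi(x')=(1-\theta')\phi(c)+\theta'\bar\phi.$$

By (5), the difference $\Phi(x')-\Phi(x)$ is at most $(\theta+\beta)\bar\phi$ if $\theta'\ge\theta$, and at most $(1-\theta+\beta)\phi(c)$ otherwise. Thus,

$$\Phi(x')\le2\Phi(x)+2^{-m}\phi_{\max}.$$

Substituting into (4) and using $\mathbb E\Phi(X)=V(o)-\mathbb EV(Y)$ proves (b). ∎

*Proof of Proposition 1.* A single decision node is a $(0,1)$-selector. Merging exits preserves Definition 1, since a potential on the merged graph is also a potential on the original one.

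We build sequences $G_j$ by applying Lemma 2(b) with parameters $n_j,m_j$. Let $G_j$ be a $(g_j,\tau_j)$-selector with $Q_j$ exits and depth $\ell_j$, and put $\sigma_j=n_j\tau_j$. Then

$$g_{j+1}=g_j+2\sigma_j,\qquad\tau_{j+1}=2^{-m_j}\sigma_j,\qquad\ell_{j+1}+1\le n_j(\ell_j+1).$$

**Many exits.** Let $G_4$ be the binary tree of depth 8, which is a $(0,8)$-selector by Lemma 2(a). For $j\ge4$, take $n_j=4^j$ and $m_j=2^j$. Use the Reed–Solomon code of length $n_j$ and dimension $n_j-4m_j$ over the field of order $Q_j$. Its distance is $4m_j+1$. It exists because, inductively, $Q_j$ is a power of two and $Q_j\ge n_j$.

Here $\sigma_4=2^{11}$ and $\sigma_{j+1}=4^{j+1}2^{-2^j}\sigma_j\le\sigma_j/64$, so $g_j\le2^{13}$ for all $j$. With $K_j=\prod_{4\le i<j}n_i$,

$$\ell_j\le9K_j,\qquad\log Q_j=8K_j\prod_{4\le i<j}(1-2^{2-i})\ge4K_j.$$

Hence, $\ell_j\le3\log Q_j$.

If $Q\le2^8$, merge exits of $G_4$. Otherwise, take the largest $j$ with $Q_j\le Q$, and let $n=\lceil\log Q/\log Q_j\rceil\le n_j$. By Lemma 2(a), $G_j^n$ is a $(2^{13},2^{11})$-selector. It has depth at most $6\log Q$ and at least $Q$ exits. Merge the surplus exits.

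**Repeated use.** Start instead with $G_3$ equal to a single decision node. For $j\ge3$, take $m_j=2^j$, $n_j=4m_j$ and the binary repetition code. Now $\sigma_3=32$ and $\sigma_{j+1}=2^{j+3-2^j}\sigma_j\le\sigma_j/4$. It follows that $g_j\le86$ and $\tau_{j+1}\le32\cdot2^{-2^j}$.

Take the least $j\ge3$ with $2^j\ge\log(32H)$. Then $G_{j+1}$ is an $(86,1/H)$-selector of depth $2^{O(j^2)}$. Step $i$ multiplies the number of nodes by at most $2^{n_i+1}$. The size and construction time are therefore $2^{O(2^j)}=\mathrm{poly}(H)$. ∎

## B Proofs for Fixed Horizons

A Label Cover instance is a bipartite graph with alphabets $\Sigma,\Lambda$ and a map $\psi_{uw}:\Sigma\to\Lambda$ on each edge $(u,w)$. A labeling satisfies this edge if $\psi_{uw}$ maps the label of $u$ to that of $w$. The *value* is the largest fraction of edges that a labeling satisfies. Vertices are sampled from the marginals or conditionals of a uniform edge.

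We use the following theorem (Arora et al., 1998; Raz, 1998). There is an absolute constant $\kappa$ such that, for each integer $k\ge1$, it is NP-hard to distinguish value 1 from value at most $2^{-k}$, with $|\Sigma|,|\Lambda|\le2^{\kappa k}$.

Let $T=2^k$. For a non-negative function $f$ on pairs $y=(w,\lambda)$, define

$$M(f)=\mathbb E_u\max_{\sigma\in\Sigma}\mathbb E_{w|u}f\big(w,\psi_{uw}(\sigma)\big),\qquad N(f)=\mathbb E\max_{j\le T}\sum_{\lambda\in\Lambda}f(w_j,\lambda),$$

where $w_1,\dots,w_T$ are independent right vertices. Lemma 3 in Appendix D shows that $M(f)\le2N(f)/T$ when the value is at most $1/T$.

*Proof of Theorem 1.*

**The trees.** Let $n\ge1$ be an integer, chosen below. The delayed tree $\mathcal T$ has a spine $z_1,\dots,z_{nb}$. At $z_i$, action 1 advances along the spine. Every other action starts a complete $A$-ary tree with $L-1$ levels of states, which is empty if $L=1$.

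The *leaf actions* of $z_i$ are the $(A-1)A^{L-1}$ state-action pairs that end these branches. They are played $L-1$ steps after the visit to $z_i$. All leaf actions, and action 1 at $z_{nb}$, lead to a common action-independent *terminal path* that runs until step $H$.

A state $z$ at level $j\in\{0,\dots,L-1\}$ off $z_i$ gets weight $\omega(z)=2^{\lceil i/b\rceil+j}$, where level 0 is $z_i$ itself. Along a path from $z_1$, the weights are non-decreasing powers of two, each appearing at most $b$ times. Writing $z'\preceq z$ when $z'$ lies on the path to $z$, including $z$ itself, we have

$$\sum_{z'\preceq z}\omega(z')\le2b\,\omega(z).\tag{6}$$

Since $b\le2^{L-1}$, the total weight satisfies

$$Z:=\sum_z\omega(z)\le b\,2^{n+2}(2A)^{L-1}\le2^{n+2}(4A)^{L-1}.$$

Take a Label Cover instance with $k=\lceil\log Z\rceil$, so that $T\ge Z$. Create a copy $\mathcal T_y$ of the tree for each pair $y=(w,\lambda)$.

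**The two routes.** Let $p=1/(1+|\Lambda|)$. The root of a control graph is a chance node with two branches. Every choice below uses its own many-exit selector from Proposition 1.

- With probability $p$, draw $u$, let the agent choose $\sigma\in\Sigma$, and then draw $w$ given $u$. The exit is $\big((w,\psi_{uw}(\sigma)),z_1\big)$.
- With probability $p|\Lambda|$, draw $w_1,\dots,w_T$ and let the agent choose an index $j$. Then draw a uniform $\lambda$ and, independently, a state $z$ with probability $\omega(z)/Z$. The exit is $\big((w_j,\lambda),z\big)$.

Stretch this graph. Connect each exit $(y,z)$ to state $z$ of $\mathcal T_y$ by an action-independent path, whose length is one plus the depth of $z$. The environment is layered, and the states on these paths before the trees are passive.

The construction needs $O(Lk+nb+L)$ steps. This is at most $C_0L(n+(L-1)\log A)$ for an absolute constant $C_0$. Set $n=\lfloor H/(2C_0L)\rfloor$. If $C'\ge2C_0$, the construction fits in $H$ steps and $n\ge H/(4C_0L)$. Since $A,L,H$ are fixed, $T$ is a constant and the reduction takes polynomial time.

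**Value 1.** Fix a perfect labeling. Give expected reward one to the leaf actions of $\mathcal T_{(w,\lambda)}$ whenever $\lambda$ is the label of $w$. All other rewards are zero.

A trajectory plays at most one leaf action. Each route enters a rewarding tree with unconditional probability at most $p$. Thus, $V^{0,*}\le2p$.

Now let $\pi$ follow the labeling on the first route and stay on the spine. With probability at least $p$, it visits every spine state of a rewarding tree. The switching policy can reach any leaf action from its spine state, so (1) gives $W^L\ge p\,nb(A-1)A^{L-1}$. Therefore,

$$CR^L(P)\le\frac4{nbA^L}\le\frac{16C_0L}{bHA^L}.$$

**Value at most $1/T$.** Fix any $r\ge0$ and $\pi$, and let $V$ be the optimal no-lookahead value function. We bound three contributions.

*Passive states and blocks.* Each trajectory meets one selector, whose root has expected potential at most $V^{0,*}$. Hence, $D^\pi(V)\le(2^{13}+2^{11})V^{0,*}$. By Lemma 1, these states contribute at most $20481AV^{0,*}$.

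*The terminal path.* The distribution of the entry position $z$ does not depend on the policy. Taking a shortest path out of each tree thus maximizes the probability of every terminal state simultaneously. Doing so and then acting uniformly shows that the terminal path contributes at most $AV^{0,*}$.

*The trees.* Let $V(y,z)$ be the value of state $z$ in $\mathcal T_y$, and set

$$f(y)=\frac1Z\sum_z\omega(z)V(y,z).$$

Since $\omega\ge2$, we have $\sum_zV(y,z)\le Zf(y)/2$. Choosing the best index on the second route gives $V^{0,*}\ge pN(f)$.

Under $\pi$, let $\mu_1$ be the distribution of $y$ conditional on the first route. Let $\mu_2$ be the distribution of the chosen vertex conditional on the second. Then

$$\sum_y\mu_1(y)f(y)\le M(f),\qquad\sum_{w,\lambda}\mu_2(w)f(w,\lambda)\le N(f).$$

All decision nodes of the control graph precede the trees by at least $L$ steps. The switching policy for a tree state therefore has the same exit distribution as $\pi$. It can reach state $z$ of $\mathcal T_y$ only through an exit $(y,z')$ with $z'\preceq z$. By (6), for $y=(w,\lambda)$,

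$$\alpha^\pi(y,z)\le p\,\mu_1(y)+2bp\,\mu_2(w)\frac{\omega(z)}Z.$$

Using $\bar r\le AV$, Lemma 3 and $T\ge Z$, the trees contribute at most

$$Ap\Big(\frac Z2M(f)+2bN(f)\Big)\le(1+2b)Ap\,N(f)\le3bAV^{0,*}.$$

In total, $W^L(r)\le(20482+3b)AV^{0,*}(r)\le2^{15}bAV^{0,*}(r)$ for every $r$. Finally, take $C=16C_0$ and $C'>2^{15}C$, so that the two cases are disjoint. ∎

## C Proofs for Long Horizons

*Proof of Theorem 2.*

**Construction.** We may assume that the formula has at least one clause, that its clauses are distinct, and that none contains complementary literals. Add unused variables so that the variables are indexed by $\{0,1\}^m$, with $2^m\le2n$ and variable $\mathbf0$ unused. Let $\mathbb F$ be a field of prime order $q\in[H^2,2H^2]$.

A *claim* is a pair $(x,v)\in\mathbb F^m\times\mathbb F$. The control graph has $R$ rounds and starts with the claim $(\mathbf0,0)$. Round $t$ begins at a decision node $(t,x,v)$ with two branches.

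- **Free branch** (first edge). Draw a uniform $i\in\{0,1\}^m$. The agent chooses a bit $c$.
- **Constrained branch** (second edge). The agent chooses a clause, and then a uniform $i$ is drawn. If variable $i$ occurs in the clause, $c$ is set to falsify its literal. Otherwise, the agent chooses $c$.

Both branches lead to the *merge node* $(t,x,v,i,c)$, which records neither the branch nor the clause. There, the agent chooses a polynomial $\chi$ over $\mathbb F$ of degree at most $m$, with $\chi(0)=v$ and $\chi(1)=c$. A uniform $\xi\in\mathbb F$ is then drawn, and the next claim is

$$\big((1-\xi)x+\xi i,\ \chi(\xi)\big).$$

This is the standard reduction of two claims to one from interactive proofs (Lund et al., 1992; Goldwasser et al., 2008).

Every choice except the choice of branch is written in binary, allowing several strings to encode the same option. Each bit is chosen through its own $(86,1/H)$-selector. A round has $O(\log n+m\log q)=O(\log^2H)$ such bits, so its depth is $H^{o(1)}$.

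We can therefore stretch $R=H^{1-o(1)}$ rounds within the horizon. An action-independent path fills the remaining steps. The size and construction time are $q^{O(m)}\mathrm{poly}(H)=H^{O(\log n)}$. Every state is passive or lies in a block.

**Unsatisfiable formulas.** Fix $r\ge0$ and $\pi$, and let $V$ be the optimal no-lookahead value function. Its expected one-step decreases are non-negative and sum to at most $V^{0,*}$.

Consider a node $o=(t,x,v)$, and write $f(i,c)=V(t,x,v,i,c)$. Choose $a_i\in\arg\max_cf(i,c)$ for each $i$. The assignment $a$ falsifies some clause, so both branches allow the agent to always report $c=a_i$. Both successors of $o$ thus have potential at least $\mathbb E_i\max_cf(i,c)$. Since $i$ is uniform under every policy,

$$\Delta(o)\le V(o)-\mathbb E_i\max_cf(i,c)\le V(o)-\mathbb E^\pi[V(\text{merge node})\mid o].$$

Summing over rounds, the branch decisions add at most $V^{0,*}$ to $D^\pi(V)$.

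All other decisions lie in selectors, which occupy disjoint parts of a trajectory. In expectation, the first terms in (3) sum to at most $86V^{0,*}$. The second terms sum to at most $V^{0,*}$, since $\tau=1/H$ and each layer has expected potential at most $V^{0,*}$. Hence, $D^\pi(V)\le88V^{0,*}$, and Lemma 1 gives

$$W^L(r)\le177A\,V^{0,*}(r).\tag{7}$$

**Satisfiable formulas.** Fix a satisfying assignment $a$ with $a_{\mathbf0}=0$, and let $\hat a:\mathbb F^m\to\mathbb F$ be its multilinear extension. Call $(x,v)$ *true* if $\hat a(x)=v$. The initial claim is true.

The polynomial $\chi^*(\xi)=\hat a((1-\xi)x+\xi i)$ has degree at most $m$, with $\chi^*(0)=\hat a(x)$ and $\chi^*(1)=a_i$. The *honest policy* takes the free branch, reports $a_i$ and chooses $\chi^*$. All its claims are true.

If the current claim is false or $c\ne a_i$, every allowed $\chi$ differs from $\chi^*$. The next claim is then true with probability at most $m/q$. Moreover, every clause has a literal satisfied by $a$, so the constrained branch forces $c\ne a_i$ with probability at least $2^{-m}\ge1/(2n)$.

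For any no-lookahead policy, let $p_t$ be the probability that round $t$ starts with a true claim. Let $\nu_t$ be the probability that it does so and takes the constrained branch. Then

$$p_{t+1}\le p_t-\frac{\nu_t}{2n}+\frac mq.\tag{8}$$

Summing gives $\sum_t\nu_t\le2n(1+Rm/q)\le4n$.

Give expected reward one to the actions that enter the constrained branch from a true claim, and zero to all others. Then $V^{0,*}\le4n$. Substituting the honest policy in (1) gives $W^L\ge(A-1)R$. Since $n\le H^{\epsilon/2}$, for large $n$ we obtain

$$CR^L(P)\le4n/R\le H^{-1+\epsilon}.$$

**Inapproximability.** Use the construction with parameter $1/2$ in place of $\epsilon$. For large $n$, an approximation within $H^{1/3}$ decides satisfiability. Also, $\log H\le\log S=O(\log H\log n)$.

First, take $\log H=\lceil\log n\rceil^K$ for an integer $K>1/\epsilon$. The reduction is quasi-polynomial, and $(\log S)^{1-\epsilon}=o(\log H)$. This proves the first statement.

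Next, take $\log H=\lceil\sqrt n\rceil$. Then $\log S/\log\log S=O(\log H)$, so $S^{c/\log\log S}\le H^{1/3}$ for a small constant $c$. Such an approximation would solve 3-SAT in time $2^{O(\sqrt n\log n)}$. The Exponential Time Hypothesis excludes time $2^{o(n)}$. ∎

*Proof of Corollary 1.* Suppose the formula is unsatisfiable, and fix $r\ge0$. Let $r'(s,a)=V(s)-Q^*(s,a)\ge0$, where $Q^*$ is the optimal action-value function. By the performance difference identity (Kakade and Langford, 2002), the value of any policy under $r'$ equals its suboptimality under $r$. In particular, $V^{0,*}(r')\le V^{0,*}(r)$.

Let $\pi$ play greedily with respect to $Q^*$, subject to noise $\eta$. By (1) and (7), its suboptimality is

$$\frac\eta A\sum_sd^\pi(s)\sum_ar'(s,a)\le\frac\eta AW^L(r')\le177\eta\,V^{0,*}(r).$$

Hence, $\eta^*(P)\ge1/354$.

If the formula is satisfiable, give reward one to all actions at true claims after round $R$, and zero elsewhere. Then $V^{0,*}=1$. Under noise $\eta$, every policy has $\nu_t\ge\eta p_t/2$, so (8) yields

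$$V_\eta(r)\le e^{-\eta R/(4n)}+Rm/q.$$

This tends to zero uniformly over $\eta\ge H^{-1+\epsilon}$, so $\eta^*(P)\le H^{-1+\epsilon}$ for large $n$. Inapproximability follows as in Theorem 2. ∎

## D Auxiliary Lemmas

*Proof of Lemma 1.* The Bellman equations and $r\ge0$ imply that $V$ is a potential.

For a passive state $s$, actions in the preceding $L-1$ steps do not affect the probability of reaching it. Thus, $\alpha^\pi(s)=d^\pi(s)$. Changing $\pi$ to act uniformly at passive states preserves all state probabilities and earns $\bar r(s)/A$ per visit to $s$. Passive states therefore contribute at most $AV^{0,*}$.

Now let $s$ lie in the block of $x$. Every path to $s$ passes through $x$, and all earlier decision nodes lie at least $L$ steps before $s$. The switching policy therefore reaches $x$ with probability $d^\pi(x)$, so $\alpha^\pi(s)\le d^\pi(x)$.

The largest total expected reward along the stretched edge from $x$ to a successor $y$ is at most $V(x)-V(y)\le\Delta(x)$. Summing over both edges and the $A$ actions, the sum of $\bar r$ over the block is at most $2A\Delta(x)$. The blocks thus contribute at most $2AD^\pi(V)$. ∎

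**Lemma 3.** *If the Label Cover value is at most $1/T$, then $M(f)\le2N(f)/T$ for every $f\ge0$.*

*Proof.* Let $F(w)=\sum_\lambda f(w,\lambda)$. The claim is trivial if $\mathbb EF=0$. Otherwise, let $t>0$ solve $t=T\,\mathbb E(F-t)_+$.

We first show that $t\le N(f)$, using the threshold argument of Samuel-Cahn (1984). Let $\rho$ be the probability that one of the $T$ samples has $F>t$. Selecting the first such sample earns, in expectation, at least

$$\rho t+(1-\rho)T\,\mathbb E(F-t)_+=t.$$

Next, define $f_1(w,\lambda)=f(w,\lambda)\,t/\max\{t,F(w)\}$. Each vector $f_1(w,\cdot)/t$ has total mass at most one. Complete it to a distribution and sample the label of $w$ from it. Give each $u$ its maximizing label in $M(f_1)$. In expectation, this satisfies at least a fraction $M(f_1)/t$ of the edges, so $M(f_1)\le t/T$.

Finally, $0\le f-f_1\le(F-t)_+$ pointwise, so $M(f-f_1)\le t/T$. Since $M$ is subadditive, $M(f)\le2t/T\le2N(f)/T$. ∎
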